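# The number of scalarizations needed to identify approximate proper efficiency with infinitely many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $\epsilon$-optimal solution of a positively weighted sum is $\epsilon$-properly efficient, even for countably many criteria. We ask how many weighted sums are needed before their $\epsilon$-optimal sets contain all properly efficient solutions. The criteria are convex and 1-Lipschitz on a compact convex subset of the unit ball of $\mathbb R^d$, $d\ge2$. For a fixed finite family of criteria, $O(\epsilon^{-d/2})$ sums suffice. For countably many criteria, we prove that the worst-case exponent lies strictly between $d-1$ and $d$. The lower bound comes from a single problem with piecewise linear criteria. It also holds for the augmented weighted Tchebycheff method, and for all quasiconvex scalarizations whose tolerances guarantee $\epsilon$-efficiency on every problem. For solutions that are strictly efficient of order one with a small fixed constant, the exponent is exactly $d-1$.

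**Keywords:** Multiobjective optimization, Approximate proper efficiency, Scalarization, Infinitely many criteria, Lower bound.

**Mathematics Subject Classification:** Primary 90C29; Secondary 90C25, 52A27.

## 1 Introduction

Multicriteria problems are usually solved through a family of scalar problems, and the size of that family is a basic measure of the work involved. The number of criteria can be large, and in decision making with countably many scenarios it is infinite. The number of decision variables is then the natural parameter.

Geoffrion [5] called an efficient solution proper when its trade-offs are bounded, and related such solutions to weighted sums. Engau [4] adapted this notion to countably many criteria by giving each criterion its own bound. For finitely many criteria, approximate proper efficiency was introduced by Li and Wang [9] and studied through weighted sums by Liu [10].

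Hoseinpoor and Ghaznavi [6] joined these two lines of work. They gave explicit tolerances $\delta$ for which the $\delta$-optimal solutions of a weighted sum, or of an augmented weighted Tchebycheff problem, are $\epsilon$-properly efficient. In their converse statements, the parameters are chosen separately for each solution. A natural improvement would be a short list of scalar problems whose $\delta$-optimal sets together contain every properly efficient solution and contain only $\epsilon$-properly efficient ones. We study how short this list can be.

For $n$ convex criteria, such a list can be read from the supporting halfspaces of an outer approximation of the upper image. The classical estimates for convex bodies are due to Dudley [3] and to Bronshtein and Ivanov [2]. Klamroth and Tind [8] and Ararat, Ulus and Umer [1] obtained the corresponding order $\epsilon^{-(n-1)/2}$ for multiobjective and vector optimization algorithms. These estimates give no information when $n$ is infinite.

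We consider convex 1-Lipschitz criteria on a compact convex subset of the unit ball of $\mathbb R^d$, $d\ge2$. Each finite subfamily of the criteria needs only $O(\epsilon^{-d/2})$ weighted sums. Our main result is a countable family that needs at least $c\,\epsilon^{-(d-1+0.001)}$ scalar problems, whichever of the two methods of [6] is used with its stated tolerance. We also prove that $O(\epsilon^{-d+2/(d^2+4)})$ weighted sums always suffice, with an extra logarithm when $d=2$. The worst-case exponent is therefore not an integer. We do not determine its exact value, but we find the exact exponents of two related classes of problems.

The lower bound turns a constant gain into a power of $\epsilon$ by self-affine iteration. Logunov and Zakharov [11] used this strategy for configurations of points and lines. Here every point must also carry a convex function, which requires a different basic configuration and recursion. The upper bound uses Minty's parametrization [13] and the standard fact that a set avoiding a cone at each of its points lies on a Lipschitz graph [12, Chapter 15]. We prove the quantitative forms that we need.

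Section 2 contains the definitions. Section 3 gives upper bounds for weighted sums, and Section 4 proves the lower bound. Section 5 gives examples for the related classes, and Section 6 collects the results.

## 2 Definitions and basic tools

Let $I$ be finite or countably infinite, and let $X$ be a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. Consider
$$\min_{x\in X}\ F(x)=(f_i(x))_{i\in I},\tag{2.1}$$
where $F(x)\in\ell^\infty(I)$ and **each $f_i$ is convex and 1-Lipschitz**. Throughout, $0<\epsilon\le1$ is a tolerance common to all criteria. The letters $c,C$ denote positive constants depending only on $d$.

**Definition 2.1.** [6] A point $x\in X$ is *$\epsilon$-properly efficient* if there are numbers $M_i>0$ with the following property. Whenever $z\in X$ and $f_i(z)<f_i(x)-\epsilon$, some $j\in I$ satisfies
$$f_i(x)-f_i(z)-\epsilon\le M_i\,(f_j(z)-f_j(x)+\epsilon).$$
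Putting $0$ in place of $\epsilon$ defines the set $P$ of *properly efficient* solutions [4].

Write
$$\omega(x,z)=\sup_{i\in I}\,(f_i(z)-f_i(x)),\qquad E=\{x\in X:\ \omega(x,z)\ge0\ \text{ for all } z\in X\}.$$
The set $E$ is compact and contains every weakly efficient solution, so $P\subseteq E$.

For $0<\alpha\le1$, let $P_\alpha$ be the set of $x\in X$ such that $\omega(x,z)\ge\alpha|z-x|$ for all $z\in X$. This is a global form of strict efficiency of order one [7]. The Lipschitz condition gives $P_\alpha\subseteq P$, with $M_i=2/\alpha$ for all $i$.

A point $x\in X$ is *$\delta$-optimal* for a function $g$ if $g(x)\le g(z)+\delta$ for all $z\in X$. For weights $\gamma_i>0$ with $\sum_i\gamma_i=1$, let $S(\gamma,\epsilon)$ be the set of $\epsilon$-optimal points of $\sum_i\gamma_if_i$. By [6, Theorem 3.2], every point of $S(\gamma,\epsilon)$ is $\epsilon$-properly efficient.

**Definition 2.2.** For $A\subseteq X$, let $N(A,\epsilon)$ be the least number of sets $S(\gamma,\epsilon)$ that cover $A$.

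A *mixture* is a convex combination of finitely many criteria. Each mixture is uniformly within $\epsilon/4$ of a weighted sum with positive weights. Its $\epsilon/2$-optimal points therefore lie in one set $S(\gamma,\epsilon)$.

**Lemma 2.3.**

(i) *Let $J\subseteq I$ be finite, $x\in X$ and $\delta\ge0$. If $\max_{i\in J}(f_i(z)-f_i(x))\ge-\delta$ for all $z\in X$, then $x$ is $\delta$-optimal for a mixture of the criteria in $J$.*

(ii) *Every $x\in E$ is $\epsilon/4$-optimal for some mixture.*

(iii) *If $A\subseteq E$ has diameter at most $r$, then $N(A,\epsilon)\le C(1+r/\epsilon)^d$.*

*Proof.* (i) The set $\{(f_i(z)-f_i(x)+\delta)_{i\in J}:z\in X\}+\mathbb R^J_+$ is convex and misses the open negative orthant. A separating functional supplies the weights.

(ii) The relatively open sets $\{z\in X: f_i(z)-f_i(x)>-\epsilon/4\}$ cover $X$. Apply (i) to a finite subcover.

(iii) Split $A$ into at most $C(1+r/\epsilon)^d$ sets of diameter at most $\epsilon/4$. By (ii) and the Lipschitz condition, each consists of $\epsilon/2$-optimal points of one mixture. □

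Our lower bounds apply to a larger class of methods.

**Definition 2.4.** An *$\epsilon$-admissible scalarization* consists of a quasiconvex function $\psi:\ell^\infty(I)\to\mathbb R$ and a tolerance $\delta\ge0$ such that
$$\inf_i(\xi_i-\xi_i')>\epsilon\quad\Longrightarrow\quad\psi(\xi')<\psi(\xi)-\delta.\tag{2.2}$$
It *covers* the $\delta$-optimal points of $\psi\circ F$.

Condition (2.2) is necessary if $\delta$-optimality is to imply $\epsilon$-efficiency on every problem, as a problem with only the outcomes $\xi,\xi'$ shows. Weighted sums satisfy it for $\delta\le\epsilon$. Now consider the augmented weighted Tchebycheff function
$$\psi(\xi)=\sup_i\lambda_i(\xi_i-u_i)+\varphi\sum_i\gamma_i\xi_i,\qquad \lambda,u\in\ell^\infty(I),\ \lambda\geq 0,\ \varphi>0.$$
It decreases by at least $\epsilon'(\inf_i\lambda_i+\varphi)$ when all coordinates decrease by at least $\epsilon'$. It is thus admissible for $\delta\le\epsilon(\inf_i\lambda_i+\varphi)$. These are exactly the tolerances of [6, Theorems 3.2 and 4.2].

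We call $x,y\in X$ *$\epsilon$-incompatible* if some $z\in X$ satisfies
$$\inf_i\Big(\frac{f_i(x)+f_i(y)}2-f_i(z)\Big)>\epsilon .$$

**Lemma 2.5.** *No $\epsilon$-admissible scalarization covers two $\epsilon$-incompatible points.*

*Proof.* If $x$ and $y$ are both $\delta$-optimal, quasiconvexity gives $\psi\big(\frac{F(x)+F(y)}2\big)\le\psi(F(z))+\delta$ for every $z\in X$. This contradicts (2.2). □

## 3 Upper bounds for the weighted sum approach

In this section we extend each criterion to $\mathbb R^d$ by $f_i(z)=\min_{y\in X}(f_i(y)+|z-y|)$. The extension is convex and 1-Lipschitz, and projecting $z$ onto $X$ does not increase it. A minimizer of a mixture over $X$ is therefore a minimizer over $\mathbb R^d$.

The first lemma adapts the idea of [2, 3] to the decision space.

**Lemma 3.1.** *Let $A\subseteq X$ lie in a ball of radius $r>0$, and let $J\subseteq I$ have $n$ elements. If each point of $A$ minimizes a mixture of the criteria in $J$, then*
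$$N(A,\epsilon)\le C(1+nr/\epsilon)^{d/2}.$$
*In particular, $N(E,\epsilon)\le C(n/\epsilon)^{d/2}$ when $|I|=n$.*

*Proof.* Let $x\in A$ minimize $g_x=\sum_{i\in J}\gamma_i(x)f_i$. Choose $p_i(x)\in\partial f_i(x)$ with $\sum_i\gamma_i(x)p_i(x)=0$, and put
$$T(x)=x+\frac rn\sum_{i\in J}p_i(x).$$
For $x,y\in A$, monotonicity of subgradients and the inequality $4\langle a,b\rangle\le|a+b|^2$ give
$$\begin{aligned}g_x(y)-g_x(x)&\le\sum_i\gamma_i(x)\langle p_i(y)-p_i(x),y-x\rangle\\&\le\sum_i\langle p_i(y)-p_i(x),y-x\rangle\le\frac n{4r}|T(y)-T(x)|^2.\end{aligned}$$
The set $T(A)$ lies in a ball of radius $2r$. Split it into at most $C(1+nr/\epsilon)^{d/2}$ sets of diameter at most $(2r\epsilon/n)^{1/2}$. The preimage of each set consists of $\epsilon/2$-optimal points of one mixture. The last assertion follows from Lemma 2.3(i). □

For infinitely many criteria we use a dichotomy. Near a point surrounded by strictly efficient solutions, a few criteria suffice. The points that are not surrounded occupy a thin set. Put
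$$L(\epsilon)=\log(2/\epsilon)\ \text{ if }d=2,\qquad L(\epsilon)=1\ \text{ if }d\ge3.$$

**Lemma 3.2.** *Let $0<\theta\le1$ and $\epsilon\le\mu\le1$. Let $A$ be the set of $x\in E$ such that $\omega(x,z)\ge\theta|z-x|$ for all $z\in X$ with $|z-x|\ge\mu$. Then*
$$N(A,\epsilon)\le C\theta^{1-2d}\Big[\mu^{1-d}\Big(1+\frac{\theta\mu}\epsilon\Big)^d+L(\epsilon)\,\theta^{\,d-d^2/2}\mu^{1-d/2}\epsilon^{-d/2}\Big].\tag{3.1}$$

*Proof.* Choose a $\theta/16$-net $V$ of the unit sphere with $|V|\le C\theta^{1-d}$. For $\rho>0$ and $v\in V$, let $A(\rho,v)$ consist of those $x\in A$ for which no $y\in A$ satisfies
$$|y-x|\ge\rho,\qquad\Big|\frac{y-x}{|y-x|}-v\Big|\le\frac\theta{16}.\tag{3.2}$$
The sets $A_\rho=\bigcup_{v\in V}A(\rho,v)$ increase with $\rho$, and $A_\rho=A$ for $\rho>2$.

*Step 1. For $\rho\le4$, the set $A_\rho$ splits into at most $C\theta^{1-2d}\rho^{1-d}$ pieces of diameter at most $\theta\rho/64$.*

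Fix $v$. Divide the unit ball of $v^\perp$ into at most $C(\theta\rho)^{1-d}$ cells of diameter at most $\theta\rho/128$. Suppose that $x,y\in A(\rho,v)$ project into the same cell and $\langle y-x,v\rangle\ge\rho$. Then $(y-x)/|y-x|$ is within $\theta/64$ of $v$, so (3.2) holds, which is impossible.

The part of $A(\rho,v)$ over each cell thus lies in a slab of thickness $\rho$ orthogonal to $v$. Cut it into at most $C/\theta$ slices of thickness at most $\theta\rho/128$. Summing over the cells and over $v$ proves the claim.

*Step 2. If $\rho\ge\mu$ and $D\subseteq A\setminus A_\rho$ has diameter at most $\theta\rho/32$, then*
$$N(D,\epsilon)\le C(\theta^{2-d}\rho/\epsilon)^{d/2}.\tag{3.3}$$

Fix $x\in D$. For each $v\in V$ there is $y_v\in A$ satisfying (3.2). Put $r_v=|y_v-x|\ge\rho$. Since $\omega(y_v,x)\ge\theta r_v$, there is an index $i(v)$ with
$$f_{i(v)}(x)-f_{i(v)}(y_v)\ge\theta r_v/2.\tag{3.4}$$

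We claim that each $x'\in D$ minimizes a mixture of the criteria $f_{i(v)}$. Otherwise, Lemma 2.3(i) gives $z\in X$ with $f_{i(v)}(z)<f_{i(v)}(x')$ for all $v$. Put $e=(x'-z)/|x'-z|$ and choose $v\in V$ with $|e-v|\le\theta/16$. Convexity gives $f_{i(v)}(x'+r_ve)\ge f_{i(v)}(x')$. Hence
$$f_{i(v)}(x)-f_{i(v)}(y_v)\le|x-x'|+|x'+r_ve-y_v|\le\frac{\theta\rho}{16}+\frac{\theta r_v}8,$$
contrary to (3.4). Lemma 3.1 now yields (3.3), since $\theta^{2-d}\rho/\epsilon\ge1$.

*Step 3.* The set $A$ is the union of $A_\mu$ and the sets $A_{2\rho}\setminus A_\rho$, where $\rho=2^j\mu\le2$ and $j\ge0$. Split all these sets by Step 1. Lemma 2.3(iii), applied to the pieces of $A_\mu$, gives the first term of (3.1). By (3.3), the other pieces contribute at most
$$C\theta^{1-2d}\,\theta^{\,d-d^2/2}\epsilon^{-d/2}\sum_\rho\rho^{1-d/2}.$$
The last sum is at most $CL(\epsilon)\mu^{1-d/2}$. □

**Theorem 3.3.** *For every problem (2.1) with convex 1-Lipschitz criteria,*

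(i) $N(P_\alpha,\epsilon)\le C_{d,\alpha}\,L(\epsilon)\,\epsilon^{-(d-1)}$ *for each $\alpha\in(0,1]$;*

(ii) $N(P,\epsilon)\le N(E,\epsilon)\le C\,L(\epsilon)\,\epsilon^{-d+2/(d^2+4)}$.

*The constants do not depend on the number of criteria.*

*Proof.* For (i), apply Lemma 3.2 with $\theta=\alpha$ and $\mu=\epsilon$.

For (ii), take $\theta=\epsilon^{2/(d^2+4)}$ and $\mu=\epsilon/\theta^2\in[\epsilon,1]$. With $A$ as in Lemma 3.2,
$$N(A,\epsilon)\le C\big(\theta^{-d-1}+L(\epsilon)\theta^{-1-d^2/2}\big)\epsilon^{1-d}\le CL(\epsilon)\,\theta\epsilon^{-d}.$$

It remains to cover $E\setminus A$. Cover $X$ by at most $C(\theta/\epsilon)^d$ closed cubes of diameter $\theta\mu=\epsilon/\theta$. Let $Q$ be one of them that contains a point $x\in E\setminus A$. There is $z\in X$ with $|z-x|\ge\mu$ and $\omega(x,z)<\theta|z-x|$. Put $e=(z-x)/|z-x|$.

By convexity, $f_i(x+\mu e)\le f_i(x)+\theta\mu$ for all $i$. The Lipschitz condition gives $f_i(y+\mu e)\le f_i(y)+3\theta\mu$ for $y\in Q$. Using convexity again,
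$$f_i(y+te)\le f_i(y)+3\theta t\qquad(y\in Q,\ 0\le t\le\mu,\ i\in I).\tag{3.5}$$

Write $Q\cap E$ as a union of at most $C\theta^{1-d}$ compact sets $D$ whose projections onto $e^\perp$ and $\mathbb Re$ have diameters at most $\epsilon/8$ and $\epsilon/(24\theta)$, respectively. Let $y$ minimize $\langle\cdot,e\rangle$ on $D$. Every $y'\in D$ is within $\epsilon/8$ of a point $y+te$ with $0\le t\le\epsilon/(24\theta)\le\mu$. By (3.5), $f_i(y')\le f_i(y)+\epsilon/4$ for all $i$.

Lemma 2.3(ii), applied at $y$, now gives $N(D,\epsilon)=1$. Therefore $N(E\setminus A,\epsilon)\le C\theta\epsilon^{-d}$. □

## 4 A lower bound for all admissible scalarizations

We now show that the exponent $d-1$ of Theorem 3.3(i) does not extend to all properly efficient solutions. The construction begins in the plane, with coordinates $(s,t)$. Fix
$$\eta=10^{-6},\qquad\tau=10^{-4},\qquad R=[0,1]\times[0,\eta].$$

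An *arrow* is an ordered pair of points, its *tail* $z$ and its *head* $x$. The *rise* of a function $g$ along it is $g(x)-g(z)$. We repeatedly use the following immediate fact.

**(M)** The rise of a maximum of functions is at least the rise of any one of them that attains the maximum at the tail.

**Definition 4.1.** Let $m>0$. An *$(n,m)$-system* consists of a number $h\ge m/\eta$, arrows $(z_k,x_k)$ in $R$, and convex piecewise linear functions $g_k:\mathbb R^2\to[0,\infty)$, $1\le k\le n$, such that

(a) $x_k-z_k=h(\sigma_k,1)$ with $|\sigma_k|\le\eta$;

(b) $|g_k(s,t)-g_k(s',t')|\le|s-s'|+\eta|t-t'|$;

(c) $g_k(x_k)=g_k(z_k)=0$;

(d) $g_k(x_l)-g_k(z_l)\ge m$ for $l\ne k$.

The arrow from $(0,0)$ to $(0,\eta)$, with the zero function, is a $(1,\eta^2)$-system. The next lemma increases the product $nm$ by a fixed factor. Its proof places twelve sheared copies of a system in a row with a central gap. Two further copies lie above the row, with their arrows pointing away from the gap. In this way fourteen copies fit into a width of $13.41$.

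**Lemma 4.2.** *Put $p=2\cdot10^{11}$, $B=14p$ and $\Lambda=13.41p/0.99$. If an $(n,m)$-system exists, then so does a $(Bn,m/\Lambda)$-system.*

*Proof.* *Step 1. The arrows.* Define
$$\Phi_j(s,t)=(0.705+j+0.995s+t,\ t)\quad(0\le j\le5),\qquad\Phi_6(s,t)=(0.01+1.4s+t,\ 0.71+t).$$
We call their images of $R$ *right tiles*. The first six are *low* and have width $\kappa=0.995$. The last is *high* and has width $\kappa=1.4$. Composing with $(s,t)\mapsto(-s,t)$ gives seven *left tiles*. These fourteen tiles form a *block*, contained in $[-6.705,6.705]\times[0,1]$.

Take $p$ blocks, translated horizontally by $0,\,13.41,\dots,13.41(p-1)$, and map all the given arrows into every tile. The resulting vectors from tail to head are
$$h\,(\pm(1+\kappa\sigma_k),\,1),\tag{4.1}$$
with the plus sign in right tiles.

*Step 2. The functions.* The arrangement is symmetric about a vertical line, so it suffices to define and check the functions of arrows in right tiles. Let $\Phi$ be the map onto such a tile, and let $(s_0,t_0)=\Phi(x_k)$. At a variable point $(s,t)$, write
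$$a=s-s_0,\qquad b=t-t_0,\qquad q=a-b,$$
and set
$$\hat g=0.99\,g_k\circ\Phi^{-1},\qquad W=|a|+(1+\tau)b,\qquad U=0.75q+\tau b.$$
Define $g=\max\{\hat g,W\}$ if the tile is low, and $g=\max\{\hat g,W,U\}$ if it is high. Properties (b) and (c) give
$$0\le\hat g\le\frac{0.99}\kappa|q|+\eta|b|.\tag{4.2}$$

By (4.1), the rise of $W$ along *every* arrow is at least $(\tau-1.4\eta)h\ge m$. The rise of $U$ along every arrow *in a right tile* is at least $(\tau-1.05\eta)h\ge m$. Both functions vanish at $\Phi(x_k)$, so they are negative at $\Phi(z_k)$. Thus $g$ vanishes at both ends of its own arrow.

We claim that $g$ rises by at least $0.99m$ along every other arrow. Within the same tile, this follows from (d) and (M). For another tile $T$, it is enough by (M) to prove the following statement.

$(*)$ At each point of $T$, the maximum defining $g$ is attained by $W$, or else $T$ is a right tile and it is attained by $U$.

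*Step 3. Proof of $(*)$ when $\Phi(R)$ is low.* By (4.2), $\hat g\le0.995|a|+|b|$. If $T$ is high, then $b>0$ and so $W\ge\hat g$. If $T$ is low, then $|b|\le\eta$ and $|a|\ge0.005-\eta$. Hence
$$W-\hat g\ge0.005(0.005-\eta)-3\eta>0.$$

*Step 4. Proof of $(*)$ when $\Phi(R)$ is high.* Translate so that its block is centered at $s=0$. Then $s_0-t_0\in[-0.7,0.7]$ and $q=(s-t)-(s_0-t_0)$. On all tiles, $|b|\le0.72$ and $\hat g\le0.71|q|+\eta$. We distinguish three cases.

- Suppose that $T$ is a left tile of the same block, or belongs to a block further left. Then $s-t\le-0.705$, so $q\le-0.005$. We have $W\ge|q|+\tau b\ge U$ and
$$W-\hat g\ge0.29\cdot0.005-\tau-\eta>0.$$

- Suppose that $T$ is a low right tile of the same block. Then $s-t\ge0.705$, so $q\ge0.005$ and
$$U-\hat g\ge0.04\cdot0.005-\tau-\eta>0.$$

- Suppose that $T$ belongs to a block further right. If $T$ is low, then $s\ge6.705$ and $t\le\eta$. If it is high, then $s\ge11$ and $t\le1$. In both cases $q\ge6$. Thus $U>\hat g$ as before, and
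$$W-U\ge a+b-0.75q=0.25q+2b\ge1.5-1.44>0.$$

This proves $(*)$ and the claim.

*Step 5. Rescaling.* Each new function is nonnegative, convex and piecewise linear. It is 1-Lipschitz in $s$ and 2-Lipschitz in $t$. Put $K=13.41p$, so that $K\ge2/\eta^2$. Apply
$$\Psi(s,t)=\big((s+6.705)/K,\ \eta t\big)$$
to the arrows, and replace each $g$ by $K^{-1}g\circ\Psi^{-1}$.

All arrows now lie in $R$. Since $2/(K\eta)\le\eta$, properties (a) and (b) hold with $h'=\eta h$. Properties (c) and (d) hold with $m'=0.99m/K=m/\Lambda$. Finally, $h'\ge m\ge m'/\eta$. □

We have $B/\Lambda=13.86/13.41>1.033$, $\log1.033>0.032$ and $\log\Lambda<29$. Therefore
$$B\ge\Lambda^{1.0011}.\tag{4.3}$$

**Theorem 4.3.** *For every $d\ge2$ there is a problem (2.1) on the unit ball of $\mathbb R^d$, with countably many convex, piecewise linear, 1-Lipschitz criteria, that has the following property. For every $\epsilon\in(0,1]$, at least*
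$$c\,\epsilon^{-(d-1+0.001)}$$
*$\epsilon$-admissible scalarizations are needed to cover its properly efficient set.*

*Proof.* By Lemma 4.2, for each $j\ge1$ there is a $(B^j,m_j)$-system with $m_j=\eta^2\Lambda^{-j}$. Denote its number $h$ by $h_j$, and note that $m_j/\eta\le h_j\le\eta$.

*Step 1. Passing to $\mathbb R^d$.* Write points as $(s,t,w)$ with $w\in\mathbb R^{d-2}$. For each $k$ and each $w_0\in m_j\mathbb Z^{d-2}\cap[0,1]^{d-2}$, take the arrow from $(z_k,w_0)$ to $(x_k,w_0)$. Give it the function
$$G(s,t,w)=\max\Big\{g_k(s,t),\ \|w-w_0\|_\infty+\frac{m_j}{h_j}(t-t_k)\Big\},$$
where $t_k$ is the second coordinate of $x_k$. When $d=2$, the norm is read as zero.

The function $G$ is nonnegative and vanishes at both ends of its arrow. The second entry of the maximum rises by $m_j$ along every arrow. Along an arrow with planar index $l\ne k$, the first entry also rises by at least $m_j$. At the tail of any other arrow with planar index $k$, the first entry is zero and the second is nonnegative. By (M), $G$ rises by at least $m_j$ along every arrow except its own.

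Let $\Delta s,\Delta t,\Delta w$ denote displacements from the head. By (b), (c) and $m_j/h_j\le\eta$,
$$G\le\max\{|\Delta s|,\|\Delta w\|_\infty\}+\eta|\Delta t|.\tag{4.4}$$
We call this family *generation $j$*. By (4.3), it has at least $\Lambda^{j(d-1+0.0011)}$ arrows.

*Step 2. Combining the generations.* Put $r_j=j^{-2}/(4\sqrt d)$. Move generation $j$ by the map
$$x\mapsto r_jx+\Big(2\sum_{i<j}r_i,\,0,\dots,0\Big).$$
Transport its functions by the same map and multiply their values by $r_j$. This preserves (4.4), and all arrows now lie in the unit ball.

Let $I$ be the set of all arrows. For $\nu\in I$ of generation $j$, with head $x_\nu$ and transported function $G_\nu$, define
$$H_\nu=2|\Delta s|+\Delta t,\qquad f_\nu(x)=\frac14\Big(\max\{G_\nu(x),H_\nu(x)\}+\frac{m_j}4\|x-x_\nu\|_\infty\Big).$$
These criteria are convex, piecewise linear, 1-Lipschitz and uniformly bounded on the ball. Moreover $f_\nu(x_\nu)=0$ and
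$$f_\nu(x)\ge\frac{m_j}{16\sqrt d}\,|x-x_\nu|.$$
Thus $x_\nu\in P_\alpha$ with $\alpha=m_j/(16\sqrt d)$. In particular, every head is properly efficient.

*Step 3. Incompatibility.* Consider an arrow of generation $i$. The rise of $H_\nu$ along it is at least $(1-2\eta)r_ih_i\ge r_im_i$. The norm term changes the rise of $4f_\nu$ by at most $m_jr_ih_i/4$. There are three cases.

- Along $\nu$ itself, the maximum vanishes at both ends. The rise of $4f_\nu$ is at least $-\frac14r_im_i$.
- Along another arrow with $i=j$, Step 1 and (M) give a rise of at least $\frac34r_im_i$.
- If $i\ne j$, put $r=\max\{r_i,r_j\}$. At the tail, $|\Delta s|\ge r$, $\|\Delta w\|_\infty\le r$ and $|\Delta t|\le\eta r$. By (4.4), $H_\nu\ge G_\nu$ there. The rise of $4f_\nu$ is therefore at least $(\frac34-2\eta)r_ih_i\ge\frac34r_im_i$.

Take two distinct arrows $(z,x)$ and $(z',x')$ of generation $i$. At most one of them is $\nu$, so the two rises of $f_\nu$ add up to at least $r_im_i/8$. By convexity,
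$$f_\nu\Big(\frac{z+z'}2\Big)\le\frac{f_\nu(x)+f_\nu(x')}2-\frac{r_im_i}{16}\qquad\text{for all }\nu\in I.$$
Hence the heads of generation $i$ are pairwise $\epsilon$-incompatible whenever $\epsilon<\beta_i:=r_im_i/16$.

*Step 4. Counting.* If $\epsilon<\beta_1$, choose $j$ with $\beta_{j+1}\le\epsilon<\beta_j$. Then $\epsilon^{-1}\le Cj^2\Lambda^j$. By Lemma 2.5, the number of scalarizations is at least
$$\Lambda^{j(d-1+0.0011)}\ge c\,(j^2\Lambda^j)^{d-1+0.001}\ge c\,\epsilon^{-(d-1+0.001)}.$$
Decreasing $c$ covers the case $\epsilon\ge\beta_1$. □

**Remark 4.4.** Each head is proper in Geoffrion's original sense, with one trade-off bound for all criteria. It also exactly minimizes a positively weighted sum, obtained by putting almost all the weight on its own criterion. Each of these solutions can thus be identified separately, and the lower bound concerns only identifying them together. The trade-off bound that we obtain depends on the generation.

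**Corollary 4.5.** *For $d\ge2$, let*
$$a_d=\limsup_{\epsilon\to0}\frac{\log\sup N(P,\epsilon)}{\log(1/\epsilon)},$$
*where the supremum is over all problems (2.1) with $d$ variables and convex 1-Lipschitz criteria. Then*
$$d-1+\frac1{1000}\ \le\ a_d\ \le\ d-\frac2{d^2+4}.$$

*Proof.* Combine Theorems 3.3(ii) and 4.3. □

## 5 Examples

The following examples show that the exponents in Lemma 3.1 and Theorem 3.3(i) are exact, and that Theorem 3.3(ii) fails for convexlike problems. In each, $X$ is the unit ball.

**Example 5.1.** Let $a_0,\dots,a_d\in X$ be the vertices of a regular simplex inscribed in $X$, and put $f_i(x)=|x-a_i|^2/4$. The interior points of the simplex minimize positively weighted sums, so they belong to $P$. Taking $z=(x+y)/2$ shows that $x,y$ are $\epsilon$-incompatible when $|x-y|>4\sqrt\epsilon$. Hence $c\,\epsilon^{-d/2}$ admissible scalarizations are needed.

**Example 5.2.** Let $I$ be a countable dense subset of the disc $\{a:a_d=0,\ |a|\le1/2\}$, and put
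$$f_a(x)=\tfrac12|x-a|+\tfrac14x_d\qquad(a\in I).$$
Since $f_a(x)-f_a(a)\ge|x-a|/4$, we have $I\subseteq P_{1/4}$.

Let $a,a'\in I$ be at distance $2r$, and put $z=(a+a')/2-(0,\dots,0,r)\in X$. For $b\in I$, the number $s=(|a-b|+|a'-b|)/2$ is at least $r$ and at least $|(a+a')/2-b|$. Therefore $|z-b|\le\sqrt{s^2+r^2}\le s+(\sqrt2-1)r$, and
$$f_b(z)\le\frac s2-\frac r{24}=\frac{f_b(a)+f_b(a')}2-\frac r{24}.$$
Points of $I$ more than $48\epsilon$ apart are thus $\epsilon$-incompatible. Covering $P_{1/4}$ requires $c\,\epsilon^{-(d-1)}$ admissible scalarizations.

**Example 5.3.** Call $F$ *convexlike* if $F(X)+\ell^\infty_+(I)$ is convex. This property implies the generalized subconvexlike hypothesis of [6, Theorem 3.5]. The proof of Lemma 2.3 remains valid for convexlike problems with 1-Lipschitz criteria, and gives $N(P,\epsilon)\le C\epsilon^{-d}$. We show that this order is attained by a problem depending on $\epsilon$.

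For small $\epsilon$, choose at least $c\,\epsilon^{-d}$ disjoint balls in $X$, with centers $a_k$ and radius $r=5\epsilon$. Put
$$b_k(x)=\max\{0,r-|x-a_k|\},\qquad f_k=\sum_{l\ne k}b_l-\tfrac12b_k.$$
These criteria are 1-Lipschitz. We have $F(X)=\bigcup_k[0,r]\,v_k$, where $v_k$ has $k$-th coordinate $-\frac12$ and all other coordinates $1$.

For $k\ne l$, every coordinate of $v_k+v_l$ is at least $\frac12$. Hence $tv_k+t'v_l\ge(t-t')v_k$ componentwise for $t\ge t'\ge0$, and $F$ is convexlike. Each $a_k$ is properly efficient with bound $2$, as one sees by taking $j=k$ in Definition 2.1. Finally, every coordinate of $(F(a_k)+F(a_l))/2$ is at least $r/4>\epsilon$, while $0\in F(X)$. The centers are therefore pairwise $\epsilon$-incompatible.

## 6 Conclusions

The scalarizations of [6] can be chosen from a finite list at each accuracy, even when there are infinitely many criteria. Table 1 gives the worst-case size of this list for 1-Lipschitz criteria on compact convex subsets of the unit ball of $\mathbb R^d$, $d\ge2$. The upper bounds use positively weighted sums. The lower bounds hold for all admissible scalarizations, including the augmented weighted Tchebycheff method.

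Table 1: Number of scalar problems needed at accuracy $\epsilon$

| Criteria | Set covered | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| $n\ge d+1$, convex | $P$ | $c\,\epsilon^{-d/2}$ | $C(n/\epsilon)^{d/2}$ | Example 5.1, Lemma 3.1 |
| countably many, convex | $P_\alpha$, $\alpha\le\frac14$ | $c\,\epsilon^{-(d-1)}$ | $C_{d,\alpha}L(\epsilon)\,\epsilon^{-(d-1)}$ | Example 5.2, Theorem 3.3(i) |
| countably many, convex | $P$ | $c\,\epsilon^{-(d-1+0.001)}$ | $CL(\epsilon)\,\epsilon^{-d+2/(d^2+4)}$ | Theorems 4.3, 3.3(ii) |
| countably many, convexlike | $P$ | $c\,\epsilon^{-d}$ | $C\epsilon^{-d}$ | Example 5.3 |

Here $L(\epsilon)=1$ unless $d=2$. We have not optimized the constants in Lemma 4.2, and the exact value of $a_d$ remains open.

## References

[1] Ararat, Ç., Ulus, F., Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723 (2023)

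[2] Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J., 16, 852-853 (1975)

[3] Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 10, 227-236 (1974)

[4] Engau, A.: Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. J. Optim. Theory Appl., 165, 439-457 (2015)

[5] Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl., 22, 618-630 (1968)

[6] Hoseinpoor, N., Ghaznavi, M.: Identifying approximate proper efficiency in an infinite dimensional space. RAIRO Oper. Res., doi:10.1051/ro/2023019 (2023)

[7] Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl., 265, 264-284 (2002)

[8] Klamroth, K., Tind, J.: Constrained optimization using multiple objective programming. J. Global Optim., 37, 325-355 (2007)

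[9] Li, Z., Wang, S.: $\epsilon$-Approximate solutions in multiobjective optimization. Optimization, 44, 161-174 (1998)

[10] Liu, J.C.: $\epsilon$-Properly efficient solutions to nondifferentiable multi-objective programming problems. Appl. Math. Lett., 12, 109-113 (1999)

[11] Logunov, A., Zakharov, D.: A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509 (2025)

[12] Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)

[13] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 29, 341-346 (1962)
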